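# A matrix Kahn–Kalai theorem and prediction with the LASSO in arbitrary increasing models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attach a subspace $V_S\subset\mathbb R^n$ to each set $S$ of variables, and assume only that $V_S$ increases with $S$. We prove a matrix version of the fractional Kahn–Kalai theorem for such models. The projector on every $V_S$ is dominated by a sum of positive semidefinite matrices indexed by the subsets of $S$. The total weight of these matrices is controlled by the mean projector of a random set whose density is larger by a squared logarithm.

As a consequence, one family of appended columns makes the LASSO work for all spread laws of the support and all signals in $V_S$. The sample size it needs is governed by the mean dimension of a random model. For the linear model with an arbitrary design, a uniformly random support of size $s$ and arbitrary coefficients, $O(s\log^6 s\,\log p)$ observations suffice in polynomial time when $\log^3s=O(\log p)$. For every $s$ and fixed $c>0$, $O(s^{1+c}\log p)$ suffice. These sample sizes refer to fixed signal-to-noise ratio, accuracy and confidence. The prediction bounds have the slow rate $n^{-1/2}$.

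## 1. Introduction

Consider the linear model
$$y=\theta+\epsilon,\qquad \theta=X\beta,\qquad \epsilon\sim\mathcal N(0,\sigma^2I),$$
where $X\in\mathbb R^{n\times p}$ has unit columns and $\beta$ has a support $S$ of size $s$. For a matrix $D$ with $n$ rows, the LASSO [13] predicts $\theta$ by $D\hat b$, where
$$\hat b\in\operatorname{argmin}_b\ \tfrac12\|y-Db\|_2^2+\lambda\|b\|_1. \tag{1}$$

The usual choice is $D=X$. Candès and Plan [2] showed that the squared error is then $O(\sigma^2s\log p)$, provided that $X$ is incoherent, $s\lesssim p/(\|X\|^2\log p)$, and the support and signs are random. On correlated designs the LASSO can do much worse [15].

Chrétien [4] proposed to dispense with incoherence by appending random columns to $X$ before solving (1). We take up this proposal, although we use none of the estimates of [4], and our columns depend on the design. Kelner, Koehler, Meka and Rohatgi [7] studied design-dependent augmentations for worst-case supports.

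For random supports, the closest result is due to Chandrasekaran, Meka and Stavropoulos [3]. Their polynomial time estimator works for any design and any coefficients. Its guarantee needs of order $(s^4+s^2\log p)(\log\log\kappa(X))^2$ observations, where $\kappa(X)$ is a sparse condition number. They also show that preconditioners of their type must sometimes leave of order $s^2$ coordinates unpenalized.

We show that appending columns succeeds for a reason that involves no property of the design, and not even linearity in $\beta$. It is enough that adding variables enlarges the model. Call $(V_S)_{S\subset\{1,\dots,p\}}$ an *increasing model* if the $V_S$ are subspaces of $\mathbb R^n$ and $V_S\subset V_T$ whenever $S\subset T$. Examples are:

- the span of the columns of $X_S$;
- the polynomials of a given degree, or all functions, of the covariates in $S$, evaluated at the $n$ design points;
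- the vectors $\theta$ such that $\Psi\theta$ is supported in $S$, for a given matrix $\Psi$.

In the last two examples, $V_S$ need not be generated by the spaces of small subsets of $S$.

Increasing models with $n=1$ are increasing families of sets. Kahn and Kalai [6] conjectured that, up to a logarithm, the threshold of such a family is determined by its cheapest cover. Talagrand's fractional form of the conjecture [12] was proved by Frankston, Kahn, Narayanan and Park [5], building on [1]. The original form was proved by Park and Pham [11]. Our main theorem extends [5] to projectors that do not commute. The weights of the cover become matrices, and their eigenvectors are the columns that we append.

Section 2 states the covering theorem and the prediction bound, and Section 3 proves them. Section 4 shows that, in the linear model, the number of appended columns can be made linear in $p$. Two combinatorial lemmas are proved in the appendix.

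### 1.1. Notation and conventions

We write $P_S$ for the orthogonal projector on $V_S$, $\preceq$ for the semidefinite order, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $C$ denotes absolute constants. Running times count real arithmetic operations, and an eigendecomposition is counted as polynomial.

For $q\in(0,1)^p$ put $q^A=\prod_{j\in A}q_j$. A *$q$-random set* contains each $j$ independently with probability $q_j$. Once $q$ is fixed, $R^{(t)}$ denotes a union of $t$ independent $q$-random sets, and
$$d(t)=\mathbb E\dim V_{R^{(t)}}.$$
The set $R^{(t)}$ is $u$-random with $u_j=1-(1-q_j)^t$. By Bernoulli's inequality,
$$\frac{u_j}{1-u_j}\ \ge\ t\,\frac{q_j}{1-q_j}\ \ge\ tq_j. \tag{2}$$

A random set $S$ is *$q$-spread* if $\mathbb P(A\subset S)\le q^A$ for all $A$. No independence is required. A uniform set of size $s<p$ is $q$-spread with $q_j=s/p$. Any subset of a $q$-spread set, however it is chosen, is $q$-spread, and so is any mixture of $q$-spread laws.

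## 2. Main results

### 2.1. A covering theorem for increasing models

**Theorem 2.1.** *Let $(V_S)$ be an increasing model in $\mathbb R^n$, and let $q\in(0,1)^p$, $\ell\ge1$ and $\eta\in(0,1)$. Set*
$$t=12\lceil\log_2(18\ell/\eta)\rceil+8\lceil\log_2(18n/\eta)\rceil^2.$$
*There are positive semidefinite matrices $N_A$, $A\subset\{1,\dots,p\}$, such that*
$$P_S\preceq\sum_{A\subset S}N_A\quad\text{for every }S\text{ with }|S|\le\ell, \tag{3}$$
*and*
$$\sum_Aq^AN_A\preceq9\,\mathbb EP_{R^{(t)}}+\eta I. \tag{4}$$

### 2.2. An index for augmented designs

**Definition 2.2.** For a matrix $D$ whose columns have norm at most one, set
$$\Gamma_S(D)=\sup_{\theta\in V_S,\ \|\theta\|_2\le1}\ \inf\{\|b\|_1:\ Db=\theta\}.$$

Linear programming duality gives
$$\Gamma_S(D)=\sup\{\|P_Sw\|_2:\ \|D^\top w\|_\infty\le1\}. \tag{5}$$
The index is nondecreasing in $S$ and cannot grow when columns are appended. In the linear model, $\Gamma_S(X)^2=s$ for an orthonormal design, whereas $\Gamma_S(X)$ can be arbitrarily large for a correlated one.

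**Theorem 2.3.** *Let $(V_S)$ be an increasing model in $\mathbb R^n$, let $q\in(0,1)^p$ and $s\ge\max(1,\sum_jq_j)$, and let $k\ge1$ be an integer. Set*
$$K=\lceil(2n)^{1/k}\rceil,\qquad t=4(K+1)\lceil\log_2(9ns)\rceil+4Kk^2.$$
*There is a matrix $D_0$ with at most $n(p+1)^k$ unit columns such that every $q$-spread random set $S$ satisfies*
$$\mathbb E\,\Gamma_S(D_0)^2\le14\,d(t)+2. \tag{6}$$
*A randomized algorithm finds such a matrix with probability at least $1-\delta$. It uses $(2npk)^{O(k)}\log(2/\delta)$ operations and evaluations of $T\mapsto P_T$.*

### 2.3. A bound on the prediction error

**Corollary 2.4.** *Let $D$ have $N$ columns of norm at most one, and take $\lambda=\sigma\sqrt{2\log(2N/\delta)}$ in (1). With probability at least $1-\delta$ over the noise, for all $S$ and all $\theta\in V_S$,*
$$\|D\hat b-\theta\|_2^2\le4\lambda\,\Gamma_S(D)\,\|\theta\|_2. \tag{7}$$
*Suppose that $D$ contains the columns of $D_0$ and that $S$ is $q$-spread. Then, with probability at least $1-2\delta$, every $\theta\in V_S$ with $\|\theta\|_2^2\le n$ satisfies*
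$$\frac1n\|D\hat b-\theta\|_2^2\le C\sigma\sqrt{\frac{(d(t)+1)\log(2N/\delta)}{\delta\,n}}.$$

### 2.4. Comments

Theorem 2.1 is sharp up to the value of $t$, the constant and the term $\eta I$. Indeed, if (3) holds with $\ell=p$, averaging over a $q$-random set gives $\sum_Aq^AN_A\succeq\mathbb EP_{R^{(1)}}$. For $n=1$ and constant $\eta$ we have $t=O(\log2\ell)$. This is the theorem of [5] up to constants, and the logarithm is known to be necessary there.

The scalar theory can be applied to $S\mapsto\|P_Sw\|_2^2$ for a fixed $w$, but the weights it produces depend on $w$ in an uncontrolled way. Theorem 2.1 says that they can be taken to be quadratic forms in $w$. This is what allows the signal to be chosen after the support.

The theorem is also a rank inequality. Let $(S,\theta)$ be a random pair, with $|S|\le\ell$ and $\theta$ a unit vector of $V_S$. Suppose that $\|\mathbb E[\theta\theta^\top\mathbf 1_{A\subset S}]\|\le q^A/m$ for all $A$. Testing (3) on $\theta$, with $\eta=1/(2n)$, gives $d(t)\ge(m-1)/9$.

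In the linear model, $d(t)\le ts$. Hence (6) is of order $s\,n^{1/k}(k^2+\log(2ns))$, with no dependence on the conditioning of $X$. Working inside the range of $X$ makes the new columns linear combinations of the old ones, so the fit has the form $X\hat\beta$. For the model of all functions of the covariates in $S$, $d(t)$ is the mean number of distinct rows of $X_{R^{(t)}}$.

To control the index, the appended columns have to depend on the design. Suppose that a unit vector $\theta\in V_S$ has $\|X^\top\theta\|_\infty\le n^{-1/2}$, as may happen for the normalized difference of two nearly equal columns. After appending $N$ independent uniform unit vectors, (5) still gives $\Gamma_S\gtrsim\sqrt{n/\log N}$ with high probability.

Finally, (7) is a slow rate bound. It identifies a sample size at which prediction becomes possible. We do not prove the fast rate $\sigma^2s\log(p)/n$ at large signal-to-noise ratios, which was the aim of [4].

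## 3. Proofs

We use the biased Fourier expansion, for which see [10]. If $R$ is $u$-random, the functions
$$\chi_A^u(R)=\prod_{j\in A}\frac{\mathbf 1_{j\in R}-u_j}{\sqrt{u_j(1-u_j)}}$$
form an orthonormal basis. Write $P_R=\sum_A\hat P(A)\chi^u_A(R)$. The coefficients are symmetric matrices. Since $P_R^2=P_R$,
$$\sum_A\hat P(A)^2=\mathbb EP_R. \tag{8}$$
Throughout, $J_\rho$ denotes a set that contains each index independently with probability $\rho$, and is independent of everything else.

### 3.1. Covering a thinned support

The first ingredient is an exact inequality in which the dimension does not appear.

**Proposition 3.1.** *Let $R$ be $u$-random, put $o_j=u_j/(1-u_j)$, and define*
$$M_A=\sum_{T\subset A}(-1)^{|A\setminus T|}\,\mathbb EP_{T\cup R}.$$
*Then $\sum_Ao^AM_A^2=\mathbb EP_R$. Moreover, for every $S$ and every $\rho\in(0,1)$, with $\kappa=\rho/(1-\rho)$,*
$$\mathbb EP_{S\cap J_\rho}\preceq\sum_{A\subset S}\kappa^{|A|}M_A^2.$$

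The case $n=1$ is closely related to the fractional form of Talagrand's convexity problem [12], and we claim no priority for that case.

*Proof.* The mean of $\chi_A^u(T\cup R)$ is $(o^A)^{-1/2}$ if $A\subset T$, and zero otherwise. Möbius inversion gives $M_A=(o^A)^{-1/2}\hat P(A)$, so the first claim is (8).

If $c\in V_T$, then $P_{T\cup R}\,c=c$ for every $R$. Hence
$$c=\sum_{A\subset T}M_Ac\qquad(c\in V_T). \tag{9}$$

Fix $w\in\mathbb R^n$. For $T\subset S$ put
$$c_T=\sum_{U\subset T}(-1)^{|T\setminus U|}P_Uw.$$
Then $P_Uw=\sum_{T\subset U}c_T$ for all $U\subset S$, and $c_T\in V_T$ because the model is increasing. Define
$$\xi_A=\sum_{T:\,A\subset T\subset S}\rho^{|T|}c_T.$$

Take $U=S\cap J_\rho$. Expanding $\mathbf 1_{T\subset U}=\prod_{j\in T}\big(\rho+(\mathbf 1_{j\in U}-\rho)\big)$ gives
$$P_Uw=\sum_{A\subset S}\rho^{-|A|}\xi_A\prod_{j\in A}(\mathbf 1_{j\in U}-\rho).$$
By orthogonality,
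$$\m:=\mathbb E\|P_Uw\|_2^2=\sum_{A\subset S}\kappa^{-|A|}\|\xi_A\|_2^2.$$
On the other hand, (9) gives
$$\mathbb EP_Uw=\sum_{T\subset S}\rho^{|T|}c_T=\sum_{A\subset S}M_A\xi_A.$$
Since $P_U$ is a projector, $m=\langle w,\mathbb EP_Uw\rangle$. By Cauchy–Schwarz,
$$m=\sum_{A\subset S}\langle M_Aw,\xi_A\rangle\le\Big(\sum_{A\subset S}\kappa^{|A|}\|M_Aw\|_2^2\Big)^{1/2}m^{1/2}.$$
This is the required inequality, tested on $w$. ∎

### 3.2. Most supports survive thinning

Fix integers $k\ge1$, $K\ge2$ and $a\ge1$, and set
$$\kappa=4k^2,\qquad\rho_0=\frac\kappa{1+\kappa},\qquad G_t(Z)=\mathbb EP_{(Z\cap J_{\rho_0})\cup R^{(t)}}.$$
The matrix $G_t(Z)$ increases with $Z$ and with $t$.

**Lemma 3.2.** *There is a function $\tau\ge0$ on sets such that*
$$P_Z\preceq9\,G_{Ka}(Z)+9\,\tau(Z)^2I\quad\text{for every }Z,$$
*and $\mathbb E\,\tau(R^{(a)})^2\le K^{-k}d(Ka)$.*

*Proof.* **Step 1: the terms of high degree are small.** Let $v$ and $u$ be the inclusion probabilities of $R^{(a)}$ and $R^{(Ka)}$, and expand $P$ in the basis $\chi^u_A$. Put $Q(Z)=\mathbb EP_{Z\cup Y}$, where $Y$ is distributed as $R^{((K-1)a)}$.

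For fixed $Z$, we have $\mathbb E\chi^u_{\{j\}}(Z\cup Y)=\gamma_j\chi^v_{\{j\}}(Z)$, where
$$\gamma_j^2=\frac{v_j/(1-v_j)}{u_j/(1-u_j)}\le\frac1K$$
by (2). Hence $Q=\sum_{r\ge0}Q_r$, with $Q_r=\sum_{|A|=r}\gamma^A\hat P(A)\chi^v_A$.

Set $\tau(Z)=\sum_{r>k}\|Q_r(Z)\|_F$. Cauchy–Schwarz and the trace of (8) give
$$\mathbb E\,\tau(R^{(a)})^2\le\Big(\sum_{r>k}K^{-r}\Big)\sum_rK^r\,\mathbb E\|Q_r(R^{(a)})\|_F^2\le K^{-k}d(Ka).$$

**Step 2: extrapolation.** Let $Z'$ be an independent copy of $R^{(a)}$. For $\rho\in[0,1]$,
$$Q^\rho(Z):=\sum_r\rho^rQ_r(Z)=\mathbb E\,Q\big((Z\cap J_\rho)\cup(Z'\setminus J_\rho)\big).$$
Thus $0\preceq Q^\rho(Z)\preceq I$. Since $Z'\cup Y$ is distributed as $R^{(Ka)}$, we also have $Q^\rho(Z)\preceq G_{Ka}(Z)$ for $\rho\le\rho_0$.

Fix unit vectors $w\in\mathbb R^n$ and $\theta\in V_Z$, and put $g(\rho)=\langle w,Q^\rho(Z)\theta\rangle$. This function has three properties:

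- $g(1)=\langle w,\theta\rangle$, because $Q(Z)\theta=\theta$;
- $|g|\le b:=(w^\top G_{Ka}(Z)w)^{1/2}$ on $[0,\rho_0]$;
- on $[0,1]$, $g$ is within $\tau(Z)$ of a polynomial of degree at most $k$.

By the extremal property of the Chebyshev polynomial $T_k$, a polynomial of degree at most $k$ that is bounded by one on $[0,\rho_0]$ is bounded at $1$ by
$$T_k(1+2/\kappa)\le\cosh(2k/\sqrt\kappa)<1.55.$$
Therefore $|\langle w,\theta\rangle|\le1.55\,b+2.55\,\tau(Z)$. Maximize over $\theta$, square, and use $1.55^2+2.55^2<9$. ∎

### 3.3. From independent to spread supports

The spread lemma of [1, 5] places a spread set inside a random set. We also need an inclusion in the other direction.

**Lemma 3.3.** *Let $S$ be $q$-spread and let $L\ge1$ be an integer. There is a coupling of $S$ with two sets $W$ and $W'$, each distributed as $R^{(4L)}$, such that*
$$W'\text{ is independent of }S,\qquad W\subset S\cup W',\qquad\mathbb E|S\setminus W|\le2^{-L}\,\mathbb E|S|.$$

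The proof is in Appendix A. We now combine the three ingredients.

**Proposition 3.4.** *Let $k,L\ge1$ and $K\ge2$ be integers, and set $t=4(K+1)L+4Kk^2$. There are matrices $N_A\succeq0$ and numbers $e(S)\ge0$ such that*
$$P_S\preceq\sum_{A\subset S}N_A+e(S)I\quad\text{for every }S, \tag{10}$$
$$\sum_AK^{|A|}q^AN_A\preceq9\,\mathbb EP_{R^{(t)}}. \tag{11}$$
*Furthermore, every $q$-spread $S$ satisfies*
$$\mathbb E\,e(S)\le9\cdot2^{-L}\,\mathbb E|S|+9K^{-k}d(t). \tag{12}$$

*Proof.* Apply Lemma 3.2 with $a=4L$. If $S\subset Z\subset S\cup W'$, then
$$P_S\preceq P_Z\preceq9\,G_{Ka}(S\cup W')+9\min(1,\tau(Z)^2)\,I.$$
For $W'$ distributed as $R^{(a)}$, define
$$e(S)=9\,\mathbb E_{W'}\ \min_{S\subset Z\subset S\cup W'}\ \min(1,\tau(Z)^2).$$
Averaging over $W'$ gives
$$P_S\preceq9\,G_{(K+1)a}(S)+e(S)I. \tag{13}$$

Suppose that $S$ is spread, and use the coupling of Lemma 3.3. Since $W'$ is independent of $S$, this coupling can be used to compute $\mathbb Ee(S)$. The choice $Z=W$ is admissible whenever $S\subset W$. Hence
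$$\mathbb Ee(S)\le9\,\mathbb P(S\not\subset W)+9\,\mathbb E\tau(W)^2,$$
which proves (12).

Next let $Y$ be distributed as $R^{((K+1)a)}$. For each value of $Y$, apply Proposition 3.1 to the increasing model $T\mapsto V_{T\cup Y}$, with $\rho=\rho_0$ and $R=R^{(\kappa K)}$. Call the resulting matrices $M_{A,Y}$, and set
$$N_A=9\,\kappa^{|A|}\,\mathbb E_YM_{A,Y}^2. \tag{14}$$
Then $9\,G_{(K+1)a}(S)\preceq\sum_{A\subset S}N_A$, so (13) gives (10).

By (2), $o_j\ge\kappa Kq_j$. Also, $Y\cup R$ is distributed as $R^{(t)}$. The first claim of Proposition 3.1 therefore gives (11). ∎

### 3.4. Proof of Theorem 2.1

Use Proposition 3.4 with $K=2$, $L=\lceil\log_2(18\ell/\eta)\rceil$ and $k=\lceil\log_2(18n/\eta)\rceil$. Since $d(t)\le n$, we have $\mathbb Ee(S)\le\eta$ for every $q$-spread law on sets of size at most $\ell$.

Consider the linear program
$$\min\Big\{\sum_Aq^Ax_A\ :\ x\ge0,\ \ \sum_{A\subset S}x_A\ge e(S)\ \text{ for all }|S|\le\ell\Big\}.$$
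Its dual maximizes $\sum_S\nu(S)e(S)$ over the nonnegative measures $\nu$ on sets of size at most $\ell$ such that $\sum_{S\supset A}\nu(S)\le q^A$ for all $A$. Such a measure has mass at most one. Placing the missing mass on $\emptyset$ turns it into a $q$-spread law.

The value of the program is thus at most $\eta$. For an optimal $x$, the matrices $N_A+x_AI$ satisfy (3) and (4). ∎

### 3.5. Proof of Theorem 2.3

Use Proposition 3.4 with the given $k$ and $K$, and with $L=\lceil\log_2(9ns)\rceil$. Let $D_0$ consist of an orthonormal eigenbasis of $N_A$ for each $A$ with $|A|\le k$.

Suppose that $\|D_0^\top w\|_\infty\le1$. Then $w^\top N_Aw\le\operatorname{tr}N_A$ for $|A|\le k$. Also $\|w\|_2^2\le n$, since $D_0$ contains an orthonormal basis. For $|A|>k$, it follows that
$$w^\top N_Aw\le n\operatorname{tr}N_A\le K^{|A|}\operatorname{tr}N_A.$$
By (5) and (10),
$$\Gamma_S(D_0)^2\le\sum_{A\subset S}K^{|A|}\operatorname{tr}N_A+n\,e(S).$$
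For a $q$-spread $S$, the first term has mean at most $9d(t)$ by (11). The second has mean at most $1+\frac92d(t)$ by (12).

It remains to compute the bases. Put $\Delta_A(Z)=\sum_{T\subset A}(-1)^{|A\setminus T|}P_{T\cup Z}$. By (14),
$$N_A=9\kappa^{|A|}\,\mathbb E\big[\Delta_A(Y\cup R)\,\Delta_A(Y\cup R')\big],$$
where $R'$ is an independent copy of $R$. For $|A|\le k$, this is the mean of a matrix of norm at most $9(4\kappa)^k$.

Let $\zeta=1/(2n(p+1)^k)$. By Hoeffding's inequality and a union bound, $(2npk)^{O(k)}\log(2/\delta)$ samples give symmetric estimates with $\|\tilde N_A-N_A\|\le\zeta$ for all $|A|\le k$, with probability at least $1-\delta$.

Use the eigenbases of these estimates. Since $0\preceq N_A\preceq\tilde N_A+\zeta I$, we obtain $w^\top N_Aw\le\operatorname{tr}N_A+2n\zeta$. This adds at most one to the bound on $\Gamma_S(D_0)^2$, and (6) follows. ∎

### 3.6. Proof of Corollary 2.4

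With probability at least $1-\delta$, we have $\|D^\top\epsilon\|_\infty\le\lambda$. On this event, compare $\hat b$ in (1) with any $b$ such that $Db=\theta$:
$$\tfrac12\|D\hat b-\theta\|_2^2\le\langle D^\top\epsilon,\hat b-b\rangle+\lambda\|b\|_1-\lambda\|\hat b\|_1\le2\lambda\|b\|_1.$$
This proves (7). The second statement follows from (6) and Markov's inequality. ∎

## 4. A reduction when $p$ is large: appending linearly many columns

We return to the linear model, in which $V_S$ is the span of the columns of $X_S$. Theorem 2.3 loses only logarithmic factors when $k\approx\log n$, but it then appends about $p^{\log n}$ columns.

We remove the exponent from $p$ by appending one residual for each column. What these residuals leave unexplained lies in another increasing model, whose size does not depend on $n$ or $p$.

**Theorem 4.1.** *Let $X\in\mathbb R^{n\times p}$ be arbitrary, and let $1\le s<p$ and $\delta\in(0,1/2)$. Put $\Lambda=\lceil\log_2(2s/\delta)\rceil$, and let $k\le\Lambda$ be a positive integer. There is a randomized algorithm, running in time $p\cdot\mathrm{poly}(n)\cdot2^{O(k^2\Lambda)}$, that outputs a matrix $D_0$ with at most*
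$$p+2^{Ck^2\Lambda}$$
*columns, each of norm at most one and in the range of $X$. If $S$ is independent of the algorithm and satisfies $\mathbb P(A\subset S)\le(s/p)^{|A|}$ for all $A$, then with probability at least $1-\delta$,*
$$\Gamma_S(D_0)^2\le C\,\delta^{-1}\,2^{\Lambda/k}\,s\,\Lambda^6.$$

Fix $\delta$ and take $k=\Lambda$. For unit columns, (7) shows that the LASSO with $D=[X,D_0]$ satisfies, with probability at least $1-2\delta$,
$$\frac1n\|D\hat b-X\beta\|_2^2\le C_\delta\,\sigma\sqrt{\frac{s\Lambda^6(\log p+\Lambda^3)}n}$$
for all $\beta$ supported on $S$ with $\|X\beta\|_2^2\le n$. The running time is polynomial when $\log^3s=O(\log p)$. For general $s$, a large constant $k$ gives polynomial time and the sample size $O(s^{1+c}\log p)$, for any fixed $c>0$.

We use the following consequence of the matrix Chernoff bound with intrinsic dimension [14, Theorem 7.2.1]. Let $Y$ be a sum of independent positive semidefinite matrices of norm at most $b$. Let $\mathbb EY\preceq M$, and put $\mu=\|M\|>0$. Then
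$$\mathbb P(\|Y\|\ge x)\le\frac{2\operatorname{tr}M}\mu\Big(\frac{e\mu}x\Big)^{x/b}\qquad(x\ge\mu+b). \tag{15}$$

Write $h_j(T)=\operatorname{dist}(X_j,V_{T\setminus\{j\}})$.

**Lemma 4.2.** *Fix a set $Z$ and $\alpha\in(0,1/4]$, and let $W=Z\cap J_{1/8}$. With probability at least $1-2|Z|(e/4)^{1/(2\alpha)}$, every $\beta$ supported on $W$ satisfies*
$$\|X\beta\|_2^2\ge\frac\alpha2\sum_{j\in W}\beta_j^2\,h_j(Z)^2.$$

*Proof.* Project onto the orthogonal complement of the columns $j\in Z$ with $h_j(Z)=0$. This does not increase $\|X\beta\|_2$, and it leaves the other distances $h_j(Z)$ unchanged.

Divide each remaining column by $h_j(Z)$. These vectors are linearly independent, and their Gram matrix $H$ satisfies $(H^{-1})_{jj}=1$. Let $\Pi$ be the spectral projector of $H$ on $[0,\alpha]$. Then $\Pi\preceq\alpha H^{-1}$, so $\Pi_{jj}\le\alpha$.

If $\Pi\ne0$, apply (15) to $\sum_{j\in W}\Pi_j\Pi_j^\top$, where $\Pi_j$ is the $j$-th column of $\Pi$. Take $M=\Pi/8$, $b=\alpha$ and $x=1/2$. With the stated probability, $\|\Pi_{W,W}\|\le1/2$. Since $H\succeq\alpha(I-\Pi)$, we get $H_{W,W}\succeq(\alpha/2)I$. ∎

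**Lemma 4.3.** *Let $h$ be a nonincreasing function of sets. Let $k,L\ge1$ be integers, and let $K\ge2$ and $r>0$ satisfy $2Kr<1$. Let $Z$ contain each index independently with probability $r$. Let $B$ be an independent union of $4L$ independent random sets of density $2Kr$. Then*
$$\mathbb P\Big(\min_{A\subset Z,\ |A|\le k}h(A\cup B)>h(Z)\Big)\le K^{-k}+2^{1-L}Krp.$$

The proof is in Appendix B.

*Proof of Theorem 4.1.* Set $K=\lceil2^{\Lambda/k}\rceil$ and $k_1=C_1k$, where $C_1$ is a large absolute integer. Then $K^{k_1}\ge2^{C_1\Lambda}$. If $p\le CKs\Lambda$, an orthonormal basis of the range of $X$ proves the theorem. We may therefore assume that all densities below are less than one. Seven exceptional events will occur, each of probability at most $\delta/7$.

**Step 1: an independent support.** By Lemma 3.3, outside one exceptional event, $S$ is contained in a random set $W$ with independent coordinates of density $r=m/p$, where $m=O(s\Lambda)$ and $m\ge s$. It suffices to bound $\Gamma_W$.

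Realize $W$ as $Z\cap J_{1/8}$, with $Z$ of density $8r$. By Lemma 4.2, outside a second exceptional event,
$$\sum_{j\in W}\beta_j^2h_j(Z)^2\le C\Lambda\|X\beta\|_2^2 \tag{16}$$
for all $\beta$ supported on $W$.

**Step 2: one residual for each column.** The algorithm draws $B$ as in Lemma 4.3, for the density $8r$ and with $L=C\Lambda$. It also draws $n_0=\lceil21m/\delta\rceil$ independent copies $Z_1,\dots,Z_{n_0}$ of $Z$, and forms their union $Z^*$.

For each $j$, it finds a set $H(j)\subset Z^*$ of size at most $k_1$ that minimizes the norm of
$$\ell_j=X_j-P_{H(j)\cup B}X_j.$$

Put $f_j(T)=\min\{h_j(A\cup B):A\subset T,\ |A|\le k_1\}$. Then $\|\ell_j\|_2\le\min_if_j(Z_i)$. Given $B$, exchangeability yields
$$\mathbb P\big(f_j(Z)<\min_if_j(Z_i)\big)\le1/n_0.$$
Lemma 4.3, applied with $k_1$ in place of $k$, bounds $\mathbb P(f_j(Z)>h_j(Z))$ by $\delta/(14m)$ when the constants are large enough.

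Both events are independent of $\{j\in W\}$, because $h_j$ and $f_j$ ignore the coordinate $j$. Summing over $j$ shows that, outside a third exceptional event,
$$\|\ell_j\|_2\le h_j(Z)\qquad\text{for all }j\in W. \tag{17}$$

By the scalar Chernoff bound, outside a fourth exceptional event,
$$|W|\le Cs\Lambda,\qquad|B|\le CKs\Lambda^2,\qquad|Z^*|\le2^{C\Lambda}.$$
The algorithm stops if either of the last two bounds fails.

**Step 3: removing common directions.** Let $z_j=\ell_j/\|\ell_j\|_2$, with $z_j=0$ if $\ell_j=0$. Let $F$ be the span of the eigenvectors of $r\sum_jz_jz_j^\top$ whose eigenvalues exceed one. Then $\dim F\le m$.

The algorithm appends the $p$ columns $z_j'=(I-P_F)z_j$, where $P_F$ is the projector on $F$. The matrix $r\sum_jz'_jz_j'^\top$ is dominated by a matrix of norm one and trace at most $m+1$. By (15), outside a fifth exceptional event,
$$\Big\|\sum_{j\in W}z'_jz_j'^\top\Big\|\le C\Lambda. \tag{18}$$

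**Step 4: the small model.** Use the distinct sets $H(j)$ as new variables. For a collection $\mathcal T$ of such sets, define
$$V'_{\mathcal T}=F+V_B+\sum_{H\in\mathcal T}V_H.$$
This is an increasing model with at most $2^{Ck_1\Lambda}$ variables. It lives in the space $F+V_{B\cup Z^*}$, whose dimension $n'$ is at most $2^{C\Lambda}$, with $C$ independent of $C_1$.

Given $B$ and $Z^*$, the collection $H(W)=\{H(j):j\in W\}$ has independent coordinates. Their probabilities are known and sum to at most $m$.

Apply Theorem 2.3 to this model with $k_1$ in place of $k$. For large $C_1$ we have $(2n')^{1/k_1}\le K$, so $t=O(K\Lambda^2)$. The mean dimension of the small model satisfies
$$d'(t)\le m+|B|+k_1tm=O(Ks\Lambda^4).$$
We obtain a matrix $D'$ with $2^{O(k^2\Lambda)}$ columns, which the algorithm also appends.

The last two exceptional events are the failure of this construction and the failure of Markov's inequality. Outside them, the index $\Gamma'$ of $D'$ for the space $V'_{H(W)}$ satisfies
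$$\Gamma'^2\le C\delta^{-1}Ks\Lambda^4.$$

**Step 5: representing the signal.** Let $\theta=X\beta$ be a unit vector, with $\beta$ supported on $W$, and put $c_j=\beta_j\|\ell_j\|_2$. By (16) and (17), $\|c\|_2^2\le C\Lambda$. Hence $\|c\|_1\le C\Lambda\sqrt s$.

The remainder
$$\theta'=\theta-\sum_{j\in W}c_jz'_j=\sum_{j\in W}\beta_j(X_j-\ell_j)+P_F\sum_{j\in W}c_jz_j$$
belongs to $V'_{H(W)}$. By (18), $\|\theta'\|_2\le C\Lambda$. For $D_0=[z_1',\dots,z_p',D']$ we conclude that
$$\Gamma_W(D_0)\le C\Lambda\sqrt s+C\Lambda\,\Gamma',$$
which is the claimed bound.

Steps 2 and 3 take $p\cdot\mathrm{poly}(n)\cdot2^{O(k\Lambda)}$ operations, and Step 4 takes $\mathrm{poly}(n)\cdot2^{O(k^2\Lambda)}$. ∎

## Appendix A. Proof of Lemma 3.3

Halving a fragment repeatedly is the method of [1, 5], and resampling from a posterior law is used in the same way in [9]. We additionally keep track of the set $W'$.

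**One round.** Let $\nu$ be the law of $S$. Draw $W$ as $R^{(4)}$, independently of $S$, with law $\mu$ and inclusion probabilities $u_j$. Put $Z=S\cup W$. The density of $Z$ with respect to $\mu$ is
$$\mathcal L(z)=\sum_{T\subset z}\nu(T)/u^T.$$

Given $Z$, let $(S',W')$ be a conditionally independent copy of $(S,W)$. Then $S'$ has law $\nu$, and $W'$ has law $\mu$ and is independent of $S'$. Moreover, $W\subset Z=S'\cup W'$.

The conditional probability of $S'=T$ is $\nu(T)\mathbf 1_{T\subset Z}/(u^T\mathcal L(Z))$. Averaging first over $W$ gives
$$\mathbb E\big[\mathcal L(Z)\,4^{|S'\setminus W|}\,2^{-|S'|}\big]=\sum_T\nu(T)\,2^{-|T|}\ \mathbb E_S\prod_{j\in S\cap T}\Big(1+\frac{4(1-u_j)}{u_j}\Big).$$
Expand the product, and use spreadness and (2). The inner mean is at most
$$\prod_{j\in T}\Big(1+\frac{4q_j(1-u_j)}{u_j}\Big)\le2^{|T|}.$$
The whole expression is therefore at most one.

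The quantity $\mathbb E\log\mathcal L(Z)$ is a relative entropy, so it is nonnegative. Jensen's inequality now gives
$$\mathbb E|S'\setminus W|\le\tfrac12\,\mathbb E|S'|.$$
Thus $(S',W,W')$ is the required coupling for $L=1$.

We also have $S'\setminus W\subset S$, and $S$ is independent of $W$. Consequently, $S'\setminus W$ is $q$-spread conditionally on $W$.

**Induction.** Let $(S,W_1,W_1')$ be the coupling from one round, and put $T=S\setminus W_1$. Conditionally on $W_1$, apply the statement with $L-1$ to $T$. This gives a pair $(W_2,W_2')$, which we draw independently of all other variables given $(W_1,T)$.

Then $W_2$ is independent of $W_1$. The set $W_2'$ has the law of $R^{(4L-4)}$ given $(W_1,T)$, so it is independent of $(S,W_1,W_1')$. We also have
$$W_2\subset T\cup W_2',\qquad\mathbb E|T\setminus W_2|\le2^{1-L}\,\mathbb E|T|.$$
The sets $W=W_1\cup W_2$ and $W'=W_1'\cup W_2'$ have all the required properties. ∎

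## Appendix B. Proof of Lemma 4.3

We extract a core as in the spread approximation method of [8]. Put $\eta=2^{1-L}Krp$. Call a set $z$ *bad* if
$$\mathbb P_B\big(h(A\cup B)>h(z)\big)>\eta\qquad\text{for all }A\subset z\text{ with }|A|\le k.$$
It suffices to prove that $\mathbb P(Z\text{ is bad})\le K^{-k}$.

Suppose otherwise, and let $\nu$ be the law of $Z$ given that it is bad. Choose $A$ maximal under inclusion such that
$$\nu(A\subset Z)\ge(Kr)^{|A|}.$$
The empty set qualifies, so such an $A$ exists. Since $\nu(A\subset Z)<K^kr^{|A|}$, we have $|A|<k$.

Let $a$ be a median of $h(Z)$ under $\nu(\,\cdot\mid A\subset Z)$, and condition further on $h(Z)\le a$. By maximality of $A$, every nonempty $T$ disjoint from $A$ is then contained in $Z$ with probability at most
$$2(Kr)^{|T|}\le(2Kr)^{|T|}.$$
So $Z\setminus A$ is spread with parameter $2Kr$, and its mean size is at most $2Krp$.

By Lemma 3.3, with probability at least $1-\eta$, the set $B$ contains one of the possible values of $Z\setminus A$. In that case $h(A\cup B)\le a$. But since $a$ is a median, some bad set $z\supset A$ has $h(z)\ge a$. This contradicts the definition of a bad set. ∎

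## References

[1] R. Alweiss, S. Lovett, K. Wu and J. Zhang, Improved bounds for the sunflower lemma, *Ann. of Math.* 194 (2021), 795–815.

[2] E. J. Candès and Y. Plan, Near-ideal model selection by $\ell_1$ minimization, *Ann. Statist.* 37 (2009), 2145–2177.

[3] G. Chandrasekaran, R. Meka and K. Stavropoulos, Sparse linear regression is easy on random supports, arXiv:2511.06211.

[4] S. Chrétien, On prediction with the LASSO when the design is not incoherent, arXiv preprint, 2012.

[5] K. Frankston, J. Kahn, B. Narayanan and J. Park, Thresholds versus fractional expectation-thresholds, *Ann. of Math.* 194 (2021), 475–495.

[6] J. Kahn and G. Kalai, Thresholds and expectation thresholds, *Combin. Probab. Comput.* 16 (2007), 495–502.

[7] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, Feature adaptation for sparse linear regression, arXiv:2305.16892.

[8] A. Kupavskii and D. Zakharov, Spread approximations for forbidden intersections problems, *Adv. Math.* 445 (2024).

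[9] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, A second moment proof of the spread lemma, arXiv:2209.11347.

[10] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[11] J. Park and H. T. Pham, A proof of the Kahn–Kalai conjecture, *J. Amer. Math. Soc.* 37 (2024), 235–243.

[12] M. Talagrand, Are many small sets explicitly small?, *Proc. STOC* (2010), 13–36.

[13] R. Tibshirani, Regression shrinkage and selection via the lasso, *J. Roy. Statist. Soc. Ser. B* 58 (1996), 267–288.

[14] J. A. Tropp, An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.* 8 (2015), 1–230.

[15] Y. Zhang, M. J. Wainwright and M. I. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, *Electron. J. Stat.* 11 (2017), 752–799.
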